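# How Much Offline Data Does a Gaussian Process Safeguard Need? The Price of the Control Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process safeguard for reinforcement learning does not have to know the whole dynamics. It has to certify one safe control at each state. This paper asks whether that removes the control dimension from the size of the offline dataset. For state dimension $n$, control dimension $m$ and safety margin $\varepsilon$, we prove that:

- (i) for a Matérn kernel of smoothness $\nu<2$, the smallest sufficient dataset has worst-case size of order $\varepsilon^{-n/\nu}$, for every $m$;
- (ii) for $\nu>2$ this rate is impossible, and for $m\le n$ and $C^s$ dynamics with $s$ above an explicit threshold, the exact exponent is $\frac n\nu+\frac ms\left(1-\frac2\nu\right)$;
- (iii) for the RBF kernel, one certified control per state costs as much as learning the entire dynamics, up to a constant.

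Two batches of queries attain the rate in (ii), while one batch needs a full state-control grid.

## 1 Introduction

A reinforcement learning (RL) agent can be kept inside a safe set by a safeguard that overrides any action violating a constraint on a safety index (Liu and Tomizuka, 2014). When the dynamics are unknown, the constraint is checked against a learned model and its error bound. The safeguard then has nothing to apply at a state where every control is too uncertain.

Zhao, He and Liu (2023) address this by designing the training data of a Gaussian process (GP) offline. They grid the state space and record one well-chosen control at each grid point, so the control space is never filled with data. Their grid step, however, is at most of the order of the squared margin, which means at least order $\varepsilon^{-2n}$ samples. The alternative is to learn the dynamics everywhere. This exploits smoothness, but it pays for all $n+m$ dimensions.

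It is natural to hope for both advantages, namely the interpolation rate in dimension $n$, because the graph of a safe policy is $n$-dimensional. But smooth dynamics need not admit a regular safe policy. The safe controls may jump, or wind rapidly through the control space. We are not aware of earlier work that measures this cost. Appendix A reviews the closest results.

Our contribution is the following set of worst-case rates, where $\mathsf L=\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

| Kernel | Learning all the dynamics | One certified control per state |
|---|---|---|
| Matérn, $\nu<2$ | $\varepsilon^{-(n+m)/\nu}$ | $\varepsilon^{-n/\nu}$ |
| Matérn, $\nu>2$ | $\varepsilon^{-(n+m)/\nu}$ | $\varepsilon^{-\frac n\nu-\frac ms(1-\frac2\nu)-o(1)}$ |
| RBF | $\mathsf L^{n+m}$ | $\mathsf L^{n+m}$ |

The middle row assumes $m\le n$ and condition (4) below. Without (4), we prove the same lower bound, and an upper bound with $s-2$ in place of $s$. No control-affine structure, convexity or nondegeneracy is assumed.

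## 2 Problem Background

### 2.1 Notations

**Dynamics.** Let $\mathcal X=[-1,1]^n$, $\mathcal U=[-1,1]^m$, $\mathcal W=\mathcal X\times\mathcal U$ and $D=n+m$. The next state is $f(x,u)$ for an unknown map $f:\mathcal W\to\mathcal X$. A dataset is a finite set $Z\subset\mathcal W$ on which $f$ is observed without noise.

**Constants.** The margin $\varepsilon$ is always sufficiently small. The constants $c,C$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on all fixed parameters, but not on $\varepsilon$ or $f$.

### 2.2 Preliminary

**Gaussian Process.** Each coordinate of $f$ is modeled by a zero-mean GP whose kernel has unit variance and reproducing kernel Hilbert space (RKHS) $\mathcal H$. The posterior mean $\mu_f$ and standard deviation $\sigma_Z$ satisfy (Kanagawa et al., 2018)

$$\sigma_Z(z)=\max\{\psi(z):\|\psi\|_{\mathcal H}\le1,\ \psi|_Z=0\},\qquad |f_j-\mu_{f,j}|\le\|f_j\|_{\mathcal H}\,\sigma_Z.\tag{1}$$

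For the Matérn kernel of smoothness $\nu$, $\mathcal H$ is the Sobolev space $H^{\nu+D/2}(\mathcal W)$, with an equivalent norm. The RBF kernel is $e^{-|z-z'|^2/2}$. Other lengthscales only change constants.

We consider two classes of dynamics.

- **RKHS class:** $\|f_j\|_{\mathcal H}\le1$ for all $j$. For Matérn kernels we then put $s=\nu+D/2$.
- **Hölder class** (Matérn kernels only): $\|f_j\|_{C^s}\le1$ for all $j$, where $s>\nu+D/2$.

Both classes are bounded in $\mathcal H$. Fix a confidence factor $\beta$ that is at least twice this bound.

**Safety Index.** We fix a nonzero linear index $\phi$ and a constant $\eta>0$. The index $d_{\min}-d-k\dot d$ selected by Zhao et al. has this form when $d-d_{\min}$ and $\dot d$ are state coordinates. The slack in the safety constraint is

$$G_f(x,u)=\max\{\phi(x)-\eta,0\}-\phi(f(x,u)).$$

A control $u$ is safe at $x$ if $G_f(x,u)\ge0$.

### 2.3 Problem Formulation

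Let $L_\phi$ be the 1-norm Lipschitz constant of $\phi$, and let $\kappa=nL_\phi\beta$. The safeguard of Zhao et al. *accepts* $(x,u)$ when

$$\mathbf U_f(x,u):=\phi(\mu_f(x,u))+\kappa\,\sigma_Z(x,u)<\max\{\phi(x)-\eta,0\}.$$

Call $Z$ *feasible* if every state has an accepted control.

**Assumption 1 (Margin).** For every $x\in\mathcal X$, $\max_uG_f(x,u)\ge\varepsilon$.

This replaces their assumption $\inf_x\sup_u\Delta\dot d>0$. On a compact invariant state space, that assumption cannot hold at a maximizer of $\dot d$.

The quantity we study is

$$N(\varepsilon)=\sup_f\ \min\{|Z|:Z\text{ is feasible for }f\},\tag{2}$$

where $f$ ranges over the members of the class that satisfy Assumption 1.

**Challenges.** The dataset in (2) may depend on $f$. A lower bound must therefore defeat a designer who already knows the dynamics. An upper bound must choose safe controls economically from sets that can be thin, disconnected and degenerate.

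## 3 Offline Dataset Size

We first remove the posterior mean from the problem. We then reduce the Matérn case to a covering question, and finally state the rates.

### 3.1 Acceptance with the Learnt Model

By (1), $|\phi(\mu_f)-\phi(f)|\le\kappa\sigma_Z/2$. Hence

$$G_f(z)>\tfrac32\kappa\sigma_Z(z)\ \Longrightarrow\ z\text{ is accepted}\ \Longrightarrow\ G_f(z)>\tfrac12\kappa\sigma_Z(z).\tag{3}$$

### 3.2 From Datasets to Covers

For Matérn kernels, put $h=\varepsilon^{1/\nu}$.

**Definition (Serving).** A set $Y\subset\mathcal W$ *serves* a state $x$ for a function $g$ at level $\theta$ if some $u\in\mathcal U$ satisfies $g(x,u)\ge\theta$ and $\operatorname{dist}((x,u),Y)\le h$.

A radius $Ch$ can be reduced to $h$ by multiplying $|Y|$ by a constant. We do so without comment.

**Proposition 1 (Reduction).** For a Matérn kernel, the following hold.

1. If $Y$ serves every state for $G_f$ at level $\varepsilon/4$, then a dataset of size $O(|Y|)$, determined by $Y$ and $\varepsilon$, is feasible.
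2. If $z$ is accepted and $G_f(z)\le\varepsilon$, then $\operatorname{dist}(z,Z)\lesssim h$.

The proof is in Appendix C.1. Our sharpest covering bound uses the condition

$$s\ge(m+1)\nu+2m(\nu-2),\quad\text{and either the class is Hölder or }m=1.\tag{4}$$

The inequality in (4) holds automatically when $n\ge(6\nu-9)m$.

**Theorem 2 (Small Serving Sets).** Let $g:\mathcal W\to\mathbb R$ have norm $O(1)$, either in $H^s$ with $s=\nu+D/2$ or in $C^s$ with $s>\nu+D/2$. All states with $\max_ug(x,u)\ge\varepsilon$ can be served at level $\varepsilon/2$ by a set $Y$ such that:

- (a) $|Y|\lesssim h^{-n}$ if $\nu<2$, and $|Y|\lesssim h^{-n}\log^{n/4}(1/h)$ if $\nu=2$;
- (b) $|Y|\lesssim h^{-n}(h^2/\varepsilon)^{m/(s-2)}$ if $\nu>2$;
- (c) $|Y|\le C_\gamma h^{-n-\gamma}(h^2/\varepsilon)^{m/s}$ for every $\gamma>0$, if $\nu>2$ and (4) holds.

Appendices C.2–C.6 contain the proof. Part (c) rests on a dichotomy. Where the Hessian of $g$ in $x$ is small, one control stays safe on a large ellipsoid of states. Where the Hessian is large, the relevant state-control pairs are so sparse that we can afford to handle every region containing them.

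### 3.3 Dataset Size Theory

**Theorem 3 (Matérn Kernels).** For either class of dynamics:

- (a) If $\nu<2$, then $N(\varepsilon)\asymp\varepsilon^{-n/\nu}$. For $\nu=2$ this holds up to a factor $\log^{n/4}(1/\varepsilon)$.
- (b) If $\nu>2$ and $m\le n$, then
$$\varepsilon^{-\frac n\nu-\frac ms(1-\frac2\nu)}\lesssim N(\varepsilon)\lesssim\varepsilon^{-\frac n\nu-\frac m{s-2}(1-\frac2\nu)}.$$
- (c) If in addition (4) holds, then
$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=\frac n\nu+\frac ms\Big(1-\frac2\nu\Big).$$

The threshold $\nu=2$ has a simple source. Without curvature working in its favor, a fixed control can lose its margin over a distance $\sqrt\varepsilon$, while a sample informs the GP over a distance $\varepsilon^{1/\nu}$. When the second length is larger, the safe control can leave the region that a sample certifies before the state does.

**Theorem 4 (RBF Kernel).** For the RKHS class and all $n,m\ge1$,

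$$N(\varepsilon)\asymp\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{n+m}.$$

The upper bound is attained by a grid on which $\sigma_Z\lesssim\varepsilon$ throughout $\mathcal W$.

These theorems are proved in Appendices C.7 and C.8.

**Remark.** For the RKHS class, the lower bounds apply to every test that accepts only pairs that are safe for all members of the class consistent with the data. Indeed, our hard systems can be taken to have coordinate norms at most $1/2$. Perturbing one by a small multiple of the maximizer in (1) shows that such a test requires $G_f\ge c\,\sigma_Z$. The lower-bound proofs use nothing else about acceptance.

## 4 Two-Batch Dataset Construction

Definition (2) lets the designer know $f$. For the Hölder class, a coarse pilot experiment can replace this knowledge. The algorithm in Appendix B uses a first batch to locate a serving set and a second batch to train the GP around it.

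**Theorem 5 (Query Count and Forward Invariance).** Consider the Hölder class with $\nu>2$, $m\le n$, condition (4) and Assumption 1.

The two-batch algorithm makes at most $\varepsilon^{-\frac n\nu-\frac ms(1-\frac2\nu)-o(1)}$ queries and returns a feasible dataset. The resulting safeguard keeps $\{\phi\le0\}$ forward invariant for every RL agent.

In contrast, a single dataset that is feasible for all these systems has size $\gtrsim\varepsilon^{-(n+m)/\nu}$.

The proof is in Appendix C.9.

## 5 Examples

We run no experiments. The table evaluates the exponent of $1/\varepsilon$ for $\nu=5/2$. The pairs $(4,2)$ and $(12,2)$ are the dimensions of the robot arm and of the Safety Gym model in Zhao et al.

| $(n,m)$ | Class | Full grid | Smallest feasible dataset |
|---|---|---|---|
| $(4,2)$ | RKHS | $2.4$ | between $1.67$ and $1.72$ |
| $(4,2)$ | $C^s$, $s\ge9.5$ | $2.4$ | $1.6+0.4/s$ |
| $(12,2)$ | $C^s$, every admissible $s$ | $5.6$ | $4.8+0.4/s$ |
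| $(6,1)$ | RKHS | $2.8$ | $73/30$ |

## 6 Conclusion

Whether a GP safeguard pays for the control dimension depends on its kernel. In the exponent, the cost is zero for Matérn smoothness at most two, positive above two, and full for the RBF kernel.

Several cases remain open. For $\nu>2$, we have not closed the gap between $m/s$ and $m/(s-2)$ outside (4), nor determined the exponent for $m>n$. The results concern noise-free data and worst-case systems, and they bound samples rather than running time.

## References

- F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.
- F. Berkenkamp, M. Turchetta, A. Schoellig, A. Krause. Safe model-based reinforcement learning with stability guarantees. NeurIPS, 2017.
- G. Binyamini, D. Novikov. The Yomdin–Gromov algebraic lemma revisited. Arnold Math. J., 2021.
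- M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sb., 1967.
- L. Bos, S. De Marchi, M. Vianello. Trivariate polynomial approximation on Lissajous curves. IMA J. Numer. Anal., 2017.
- E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. Siberian Math. J., 1975.
- D. Burguet. A proof of Yomdin–Gromov's algebraic lemma. Israel J. Math., 2008.
- A. Capone et al. Learning safe control via on-the-fly bandit exploration. arXiv:2506.10279, 2025.
- J. Choi et al. Constraint-guided online data selection for scalable data-driven safety filters in uncertain robotic systems. arXiv:2311.13824, 2023.
- L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge, 1998.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.
- T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. Math. Comp., 1980.
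- M. Kanagawa, P. Hennig, D. Sejdinovic, B. Sriperumbudur. Gaussian processes and kernel methods: a review on connections and equivalences. 2018.
- A. Koochakzadeh, J. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518, 2026.
- C. Liu, M. Tomizuka. Control in a safe set: addressing safety in human-robot interactions. ASME DSCC, 2014.
- S. Mulagaleti, A. Del Prete. Sample efficient certification of discrete-time control barrier functions. arXiv:2509.03899, 2025.
- M. Prajapat, J. Köhler, M. Zeilinger, A. Krause. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650, 2025.
- I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory, 2006.
- Z. Wu, R. Schaback. Local error estimates for radial basis function interpolation of scattered data. IMA J. Numer. Anal., 1993.
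- Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis.* Springer, 2004.
- W. Zhao, T. He, C. Liu. Probabilistic safeguard for reinforcement learning using safety index guided Gaussian process models. L4DC, 2023. arXiv:2210.01041.

## Appendix A. Related Work

The closest work falls into three groups.

1. **Certification on a net.** Berkenkamp et al. (2017), Zhao et al. (2023) and Mulagaleti and Del Prete (2025) pass from finitely many states to all states by Lipschitz estimates. These arguments give sufficient grid spacings. Zhao et al. also argue that a state grid is necessary, without determining the optimal size.

2. **Data requirements of learned controllers.** For control-affine systems, Choi et al. (2023) select data for a GP safety filter, and Capone et al. (2025) bound the data collected before a filter becomes feasible everywhere. Koochakzadeh and Makin (2026) study certification along trajectories, also for control-affine systems. In that setting the dependence on $u$ is finite-dimensional, so our question does not arise. Prajapat et al. (2025) treat noisy online learning and adapt kernel-bandit lower bounds. Bachoc et al. (2021) study the cost of certifying a single optimization problem, whereas we certify one for every state.

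3. **Sources of the techniques.** Proposition 1 uses standard local interpolation estimates (Wu and Schaback, 1993). Lemma 7 is a functional form of the net argument of Dudley (1974) and Bronshtein and Ivanov (1975). The adaptive partitions follow Birman and Solomyak (1967). Combining local polynomials with semialgebraic covering bounds is Yomdin's method (Yomdin and Comte, 2004). The RBF example uses a Lissajous curve that preserves polynomial norms, as in Bos et al. (2017).

To our knowledge, Theorem 2(b, c) and the resulting description of the role of the control dimension are new.

## Appendix B. Algorithm

**Offline stage.**

1. Query $f$ on a grid of step $c\varepsilon^{1/s}$. By piecewise polynomial interpolation, form $\widehat G$ with $|\widehat G-G_f|\le\varepsilon/8$.
2. Choose a smallest set $Y$ that serves every state for $\widehat G$ at level $3\varepsilon/8$.
3. Query the dataset that Proposition 1 associates with $Y$, and fit the GP.

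**Online stage.**

4. Apply the agent's control if it is accepted. Otherwise apply an accepted control.

## Appendix C. Theoretical Details

A *dyadic cube* is a closed cube obtained from $\mathcal W$ by repeated bisection. The side of a cube $R$ is $\rho_R$. For a symmetric matrix $B$, we write $|B|=(B^2)^{1/2}$.

### C.1 Proof of Proposition 1

Let $s_0=\nu+D/2$. Suppose $Z$ contains a regular grid of $\lceil s_0\rceil^D$ points in a cube $R$, and let $\psi$ be as in (1).

The Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding give a polynomial of degree less than $s_0$ within $C\rho_R^\nu$ of $\psi$ on $R$. This polynomial is $O(\rho_R^\nu)$ on the grid, and therefore on $R$. So $\sigma_Z\lesssim\rho_R^\nu$ on $R$.

Fix a dyadic side comparable to $ch$, and place such a grid in each cube of that side within distance $h$ of $Y$. For small $c$, (3) gives part 1.

For part 2, let $r=\min\{1,\operatorname{dist}(z,Z)\}$. If $r>0$, a smooth bump of height one and radius $r$ at $z$ vanishes on $Z$ and has $H^{s_0}$ norm $O(r^{-\nu})$. Thus $\sigma_Z(z)\gtrsim r^\nu$, and (3) gives $r\lesssim h$. ∎

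### C.2 Semialgebraic Tools

Call a set or map *tame* if it is semialgebraic and the number and degrees of its defining polynomials are $O(1)$. The coefficients are unrestricted. We use the following standard facts (van den Dries, 1998).

- First-order formulas of bounded length preserve tameness, and tame surjections have tame sections.
- Tame sets have $O(1)$ connected components.
- Tame functions are differentiable almost everywhere. On a line, they are continuous and monotone on each of $O(1)$ pieces.
- For nonempty tame $A\subset\mathbb R^d$, $\dim(\bar A\setminus A)<\dim A$ and $\dim\partial A<d$.

We also use the triangular form of the Yomdin–Gromov lemma (Burguet, 2008; Binyamini and Novikov, 2021).

> A tame set $A\subset[0,1]^d$ is the union of the images of $O(1)$ maps $\Phi:I_1\times\dots\times I_d\to A$. Each $I_j$ is $(0,1)$ or a point, $\|\Phi\|_{C^2}\lesssim1$, and the $j$-th coordinate of $\Phi$ depends only on the first $j$ variables.

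The next lemma is a coordinate version of Vitushkin's covering bound.

**Lemma 6.** A bounded tame set $A\subset\mathbb R^d$ meets at most $C\sum_{I\subset\{1,\dots,d\}}\operatorname{vol}_{|I|}(\pi_IA)$ cubes of the unit grid. Here $\pi_I$ is the coordinate projection, and $I=\emptyset$ contributes $1$. In particular, a $k$-dimensional tame set of diameter at most $T$ meets $O((1+T)^k)$ cubes.

*Proof.* Taking the closure does not change the volumes, so assume $A$ is closed. Translate the grid uniformly at random, which changes the count by at most a constant factor.

For a cube meeting $A$, take a face of least dimension that meets $A$. The relative interior of this face contains a whole component of the intersection of $A$ with the face's affine span. Each such component is charged by at most $2^d$ cubes, and each span has $O(1)$ components.

The expected number of grid planes that fix the coordinates in $I$ and meet $A$ is $\operatorname{vol}_{|I|}(\pi_IA)$. ∎

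### C.3 A Bound Independent of the Controls

**Lemma 7.** Let $(g_v)$ be any nonempty family of functions on a cube of dimension at most $n$ and side at most $2$. Suppose their values, gradients and Hessians have norm at most $1$. For $0<\delta\le1$, there are $O(\delta^{-n})$ pairs $(y_i,v_i)$ such that each $y$ has an index $i$ with

$$|y-y_i|\le2\delta,\qquad g_{v_i}(y)\ge\sup_vg_v(y)-3\delta^2.$$

*Proof.* Choose $v(y)$ within $\delta^2$ of the supremum at $y$, and set $T(y)=2y+(\nabla g_{v(y)})(y)$. The range of $T$ is bounded, so it has a $\delta$-net $\{T(y_i)\}$ of size $O(\delta^{-n})$. Put $v_i=v(y_i)$.

Given $y$, choose $i$ with $|T(y)-T(y_i)|\le\delta$, and let $\Delta=y-y_i$. Expand $g_{v_i}$ at $y_i$, use $g_{v_i}(y_i)\ge g_{v(y)}(y_i)-\delta^2$, and expand $g_{v(y)}$ at $y$. This gives

$$\delta^2\ge g_{v_i}(y)-g_{v(y)}(y)\ge|\Delta|^2-(T(y)-T(y_i))\cdot\Delta-\delta^2\ge|\Delta|^2-\delta|\Delta|-\delta^2.$$

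The outer inequality implies $|\Delta|\le2\delta$. The last expression is at least $-5\delta^2/4$, which proves the second claim. ∎

**Proof of Theorem 2(a).** Extend $g$ to $H^{\nu+D/2}(\mathbb R^D)$, and truncate its Fourier transform at frequency $C/h$. By Cauchy–Schwarz, the truncation $\tilde g$ satisfies $|g-\tilde g|\le\varepsilon/8$ and $\|\tilde g\|_{C^2}\le A$. Here $A\asymp h^{\nu-2}$ for $\nu<2$, and $A\asymp\sqrt{\log(1/h)}$ for $\nu=2$.

Apply Lemma 7 to the functions $\tilde g(\cdot,u)/A$, with $\delta^2=\varepsilon/(12A)$. Then $\delta\lesssim h$, and the total loss in $g$ is at most $\varepsilon/2$. ∎

### C.4 Coarse Cubes and Proof of Theorem 2(b)

Through Appendix C.6, assume $\nu>2$, so that $s-2>D/2$. In the Hölder case put $M_R=1$. In the Sobolev case put

$$M_R=\max\Big\{1,\ \max_{S\supseteq R}\rho_S^{-D/2}|g|_{H^s(S)}\Big\},$$

where $S$ is dyadic and $|\cdot|_{H^s}$ is the top-order Sobolev–Slobodeckij seminorm. Let $w_R=M_R\rho_R^{s-2}$, so that $1<w_{\mathcal W}\lesssim1$.

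We use three facts. First, Taylor's theorem, or Bramble–Hilbert with Sobolev embedding, gives polynomials $P_R$ of degree less than $s$ with

$$\sup_R\|\nabla^k(g-P_R)\|\lesssim w_R\rho_R^{2-k},\qquad k=0,1,2.\tag{5}$$

Second, for $R\subset S$ we have $M_S\le M_R\le(\rho_S/\rho_R)^{D/2}M_S$. Hence

$$(\rho_R/\rho_S)^{s-2}\le w_R/w_S\le(\rho_R/\rho_S)^{\nu-2}.\tag{6}$$

Third, the squared seminorms over cubes with disjoint interiors sum to $O(1)$. Applying this to maximal cubes gives

$$\operatorname{vol}\bigcup\{R:M_R\ge M\}\lesssim M^{-2}.\tag{7}$$

Let $V(x)=\max_ug(x,u)$. Lemma 7, with $\delta=ch$, serves all states with $V\ge h^2$ at level $h^2/2$ using $O(h^{-n})$ points. It remains to treat the bands $t\le V\le2t$, for $t=2^i\varepsilon\le h^2$. Fix such a $t$, and put

$$a=t/h^2\in[h^{\nu-2},1].$$

The *coarse cubes* are the maximal dyadic cubes with $w_R\le a$. They partition $\mathcal W$. By (6), they satisfy $w_R\asymp a$ and $\rho_R\gtrsim h$.

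Put $H=a^{1/(s-2)}$. Then $\rho_R\le H$ and $M_R\asymp(H/\rho_R)^{s-2}$. Since $2(s-2)>m$, (7) gives

$$\sum_{R\text{ coarse}}\rho_R^n\lesssim\sum_{\text{dyadic }\rho\le H}\rho^{-m}(\rho/H)^{2(s-2)}\lesssim a^{-m/(s-2)}.\tag{8}$$

**Lemma 8.** Let $R$ be coarse. The states $x$ with $g(x,u)\ge t$ for some $(x,u)\in R$ can be served at level $t/2$ by $O((\rho_R/h)^n)$ points.

*Proof.* Rescale $R$ to the unit cube, and divide $g$ and $P_R$ by $Ca\rho_R^2$. For large $C$, we obtain $g=P+E$ with $\|E\|_{C^2}\le1$. The level $t$ becomes $\delta^2$, where $\delta\asymp h/\rho_R$ and $\delta\le1$.

Let $\hat g=\min\{P,2\}+E$, so $\hat g\le g$. Wherever $g\ge\delta^2$, we have $P\ge-1$ and $\hat g\ge\delta^2$.

Apply the Yomdin–Gromov lemma to the graph of $\min\{P,2\}$ over $\{P\ge-1\}$, listing the state coordinates first. This graph is tame and lies in a fixed box. We obtain $O(1)$ charts

$$\Psi(y,v)=(x(y),u(y,v)),\qquad\dim y\le n,$$

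that cover $\{P\ge-1\}$. Both $\Psi$ and $\hat g\circ\Psi$ have bounded $C^2$ norm.

In each chart, apply Lemma 7 to a constant multiple of $\hat g\circ\Psi(\cdot,v)$ with parameter $c\delta$, and keep the points $\Psi(y_i,v_i)$. If $g(\Psi(y,v))\ge\delta^2$, then some $\Psi(y,v_i)$ has $g\ge\delta^2/2$ and lies within $O(\delta)$ of a kept point. By triangularity, it has the same state as $\Psi(y,v)$. ∎

Lemma 8 and (8) serve the band with $O(h^{-n}a^{-m/(s-2)})$ points. Summing over $t$ proves Theorem 2(b). ∎

### C.5 Cubes of Large Curvature Are Sparse

Put $\Lambda=a^{-2m/s}\ge1$. Let $C_1$ be a constant, to be fixed in Appendix C.6. Call a coarse cube $R$ *exceptional* if one of the following holds.

- **Type I.** $R$ contains a point with $|g|\le3t$, and $\sup_R\|\nabla^2g\|>\Lambda a$.
- **Type II.** $R$ contains a point with $|\nabla_xg|\le C_1a\rho_R$ and $\det(I+|\nabla_x^2g|/a)>\Lambda$.

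**Lemma 9.** In the Hölder case, and in the Sobolev case with $m=1$, every $\gamma>0$ satisfies

$$\sum_{R\text{ exceptional}}\rho_R^n\le C_\gamma h^{-\gamma}a^{-m/s}.$$

*Proof.*

**Grouping.** Attach numbers $\lambda_1\ge\dots\ge\lambda_j\ge a$ to each exceptional $R$. For type I, take $j=1$ and $\lambda_1=\Lambda a$. For type II, take the $n$ singular values of $\nabla_x^2g$ at a witnessing point, replacing those below $a$ by $a$. In both cases,

$$\lambda_i\lesssim1,\qquad\prod_i(\lambda_i/a)\gtrsim\Lambda.\tag{9}$$

Let $R_i\supseteq R$ be the largest dyadic cube with $w_{R_i}\le\lambda_i$, and let $r_i$ be its side. Then $w_{R_i}\asymp\lambda_i$.

Group the cubes by type, by the sides $\rho=\rho_R,r_1,\dots,r_j$, and by the power of two $M$ with $M\le M_{R_1}<2M$. There are $O(\log^{n+2}(1/h))$ groups. Fix one.

**One subdivision.** We claim that for every power of two $K\ge2$ there is $L\ge1$ with the following property. If a dyadic cube $S$ has $K\rho\le\rho_S\le r_i/L$, then at most $CK^{D-i}$ of its $K^D$ equal subcubes contain a member of the group. The constant $C$ does not depend on $K$.

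For any member $R\subset S$, (6) and maximality give $a<w_S\le L^{2-\nu}\lambda_i$. In particular, for type II, $\lambda_i$ is an actual singular value.

Rescale $S$ to the unit cube, and divide $g$ and $P_S$ by $w_S\rho_S^2$. The resulting polynomial $P$ is within $O(1)$ of the rescaled $g$ in $C^2$. Write $L'=L^{\nu-2}-C$.

For type I, every member meets $\{|P|\le C\}$, and $\sup\|\nabla^2P\|\ge L'$. The Markov and Remez inequalities show that this sublevel set has volume at most $1/K$ when $L$ is large. Lemma 6 then gives the claim for $i=1$.

For type II, every member meets the tame set

$$\Omega=\{z\in[0,1]^D:\ |\nabla_xP(z)|\le C,\ \text{the $i$-th singular value of }\nabla\nabla_xP(z)\text{ is at least }L'\}.$$

Let $|I|>D-i$, and take a tame section $\zeta:\pi_I\Omega\to\Omega$. Almost everywhere, its differential has rank $|I|$ and does not decrease lengths. Its range therefore contains a nonzero vector of the $i$-dimensional subspace that $\nabla\nabla_xP$ expands by at least $L'$. Hence

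$$\|\nabla((\nabla_xP)\circ\zeta)\|\ge L'\quad\text{almost everywhere on }\pi_I\Omega.$$

Each coordinate of $(\nabla_xP)\circ\zeta$ is bounded and has $O(1)$ monotone pieces on each axis-parallel line. By Fubini's theorem, the left side has integral $O(1)$. Thus $\operatorname{vol}(\pi_I\Omega)\lesssim1/L'$.

By Lemma 6, $\Omega$ meets at most $C(K^{D-i}+K^D/L')$ subcubes. The claim follows for large $L$.

**Iteration.** By (7), at most $CM^{-2}r_1^{-D}$ cubes of side $r_1$ contain a member. Descend from them through the sides $K^k\rho$.

At side $K^k\rho$, the claim bounds the branching by $CK^{D-i(k)}$, where $i(k)=\#\{i:K^k\rho\le r_i/L\}$. This bound is trivial when $i(k)=0$. Each index $i$ is counted in at least $\log_K(r_i/(L\rho))-1$ steps. So the group has at most

$$C_K\,C^{\log_K(2/\rho)}M^{-2}\rho^{-D}\prod_i(\rho/r_i)$$

members. For large $K$, the first two factors are together at most $C_\gamma h^{-\gamma/2}$.

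It remains to bound $\Theta=M^{-2}\rho^{-m}\prod_i(\rho/r_i)$. By (6), $\rho/r_i\lesssim(a/\lambda_i)^{1/(s-2)}$.

In the Hölder case, $\rho\asymp a^{1/(s-2)}$, and (9) gives

$$\Theta\lesssim(a^m\Lambda)^{-1/(s-2)}=a^{-m/s}.$$

In the Sobolev case with $m=1$, use $r_1^{-1}\asymp(M/\lambda_1)^{1/(s-2)}$ and $s-2>1$:

$$\Theta=M^{-2}r_1^{-1}\prod_{i\ge2}(\rho/r_i)\lesssim M^{-2+\frac1{s-2}}(a\Lambda)^{-\frac1{s-2}}\le a^{-1/s}.$$

Summing over the groups proves the lemma. ∎

### C.6 Proof of Theorem 2(c)

Lemmas 8 and 9 serve every state of the band that has a maximizer in an exceptional cube, using at most $C_\gamma h^{-n-\gamma}a^{-m/s}$ points. We serve the remaining states with $O(h^{-n}\Lambda^{1/2})=O(h^{-n}a^{-m/s})$ points.

**Step 1: Fine cubes.** Partition each nonexceptional coarse cube into its maximal dyadic subcubes $F$ with $w_F\rho_F^2\le ct$. Choose $c$ so that $|g-P_F|\le t/10$ on $F$.

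These *fine cubes* satisfy $w_F\rho_F^2\asymp t$. Hence $h\lesssim\rho_F\le\ell:=t^{1/s}$ and $M_F\asymp(\ell/\rho_F)^s$. By (7) and $2s>D$, there are $O(\ell^{-D})$ of them. By (5),

$$|\nabla(g-P_F)|\lesssim ah,\qquad\|\nabla^2(g-P_F)\|\lesssim a\quad\text{on }F.\tag{10}$$

The inequality in (4) says exactly that $\Lambda h\le\ell^{m+1}$ when $t=\varepsilon$. This remains true for larger $t$. Therefore

$$b:=\Lambda(\ell/h)^{n-1}\quad\text{satisfies}\quad\ell^{-D}b\le h^{-n}.\tag{11}$$

We can thus afford $O(b)$ points for every fine cube.

Write $F=F_x\times F_u$ and $P=P_F$, and define

$$E_F=\{x\in F_x:\ 0.9t\le\max_{u\in F_u}P(x,u)\le2.1t\}.$$

These compact tame sets cover all remaining states of the band. Discard the fine cubes with $E_F=\emptyset$.

If $\rho_F<\Lambda h$, choose a tame maximizer over $E_F$ and cover its graph using Lemma 6. This serves $E_F$ with $O((\rho_F/h)^n)=O(b)$ points.

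Assume from now on that $\rho_F\ge\Lambda h$. The coarse cube containing $F$ has a point with $|g|\le3t$ and is not of type I. Hence (10) and Markov's inequality give

$$\|\nabla^2P\|\lesssim\Lambda a,\qquad\|\nabla^3P\|\lesssim\Lambda a/\rho_F\le a/h\quad\text{on }F.\tag{12}$$

**Step 2: Steep states.** For a signed coordinate direction $e$ in $\mathbb R^n$, let $E^e\subset E_F$ consist of the states that have a maximizer $u$ with $\partial_eP(x,u)\ge C_2\Lambda ah$. This set is compact and tame. For large $C_2$, (12) shows that such a pair satisfies

$$P(x+\tau e,u)\ge P(x,u)+2t\tau/h\qquad(0\le\tau\le h,\ x+\tau e\in F_x).$$

In particular, $x+he\notin E_F$. On each line in direction $e$, the components of $E^e$ are therefore shorter than $h$. A steep maximizer at the first endpoint of a component has $P\ge0.9t$ along that whole component.

The first endpoints form a tame set of dimension at most $n-1$. Choose their steep maximizers tamely, and cover the resulting graph using Lemma 6. This serves $E^e$ with $O(b)$ points.

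Let $A_F=E_F\setminus\bigcup_eE^e$. Choose a tame maximizer $u_F$ on $A_F$, and put

$$p(x)=\nabla_xP(x,u_F(x)),\qquad B(x)=\nabla_x^2P(x,u_F(x)).$$

Then $|p|\lesssim\Lambda ah\le a\rho_F$. By (10), the points $(x,u_F(x))$ satisfy the gradient condition of type II once $C_1$ is large enough. This fixes $C_1$, since the constants in (10) and (12) do not depend on it.

The determinant condition of type II must therefore fail at these points. Using (10) again,

$$\det(I+|B(x)|/a)\lesssim\Lambda\qquad(x\in A_F).\tag{13}$$

**Step 3: Few local shapes are needed.** Label each $x\in A_F$ by $J(x)=(p(x)/(ah),\,B(x)/a)$. The coordinates of $J$ are $O(\Lambda)$. Partition $A_F$ into *classes* according to their integer parts.

Take a grid of closed cubes $Q$ of side $h$ in $\mathbb R^n$. Call a pair $(Q,A)$ *partial* if the class $A$ meets $Q$ but does not contain it. We claim that each $F$ has $O(b)$ partial pairs.

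In a partial pair, $Q$ meets $\partial A$. This boundary lies in the union of the boundaries $\Sigma$ of the $O(\Lambda)$ tame sets $\{x\in A_F:J_i(x)<k\}$, where $k$ is an integer of size $O(\Lambda)$.

Let $\Gamma$ be the graph of $J$, and let $\Gamma_\Sigma$ be the part of $\bar\Gamma$ lying over $\Sigma$. Since $J$ is bounded, the product of $Q$ with the closed unit label cube of $A$ meets some $\Gamma_\Sigma$.

Each $\Gamma_\Sigma$ is tame. It has dimension at most $n-1$, because both $\Sigma$ and $\bar\Gamma\setminus\Gamma$ do. After dividing the state coordinates by $h$, its diameter is $O(\rho_F/h+\Lambda)=O(\ell/h)$. By Lemma 6, it meets $O((\ell/h)^{n-1})$ of these products. Summing over $\Sigma$ proves the claim.

Now consider all fine cubes together. If some class, from any fine cube, contains $Q$, keep just one such pair $(Q,A)$. Otherwise keep all partial pairs involving $Q$. By (11), only $O(h^{-n})$ pairs are kept. The corresponding sets $Q\cap A$ cover $\bigcup_FA_F$.

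**Step 4: Serving one pair.** Fix a kept pair. Let $p_0,B_0$ be the values of $p,B$ at one state of $A$, and put

$$\mathcal E=\{\xi\in\mathbb R^n:\ \xi^\top(aI+|B_0|)\xi\le c^2t\}.$$

Every $\xi\in\mathcal E$ has $|\xi|\le ch$. By (13), $\operatorname{vol}\mathcal E\gtrsim h^n\Lambda^{-1/2}$.

Suppose $x,x+\xi\in A$ and $\xi\in\mathcal E$. For small $c$, Taylor's theorem and (12) give

$$\begin{aligned}P(x+\xi,u_F(x))&\ge0.9t+p_0\cdot\xi-\tfrac12\xi^\top|B_0|\xi-C\big(ah|\xi|+a|\xi|^2+a|\xi|^3/h\big)\\&\ge0.8t+p_0\cdot\xi.\end{aligned}$$

Proceed greedily. Among the states remaining in $Q\cap A$, choose $x$ with $p_0\cdot x$ within $t/10$ of the infimum. Add $(x,u_F(x))$ to $Y$, and remove the states in $x+\mathcal E$. Each removed state has $P\ge0.7t$ under this control, so it is served at level $t/2$.

The sets $x+\frac12\mathcal E$ around the chosen states are disjoint, and they lie within $O(h)$ of $Q$. The procedure therefore stops after $O(\Lambda^{1/2})$ steps.

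Steps 1–4 use $O(h^{-n}\Lambda^{1/2})$ points in total. Adding the exceptional cubes and summing over $t=2^i\varepsilon$ proves Theorem 2(c). ∎

### C.7 Proof of Theorem 3

**Upper bounds.** Write $G_f=\max\{g_0,g_1\}$, where $g_0=-\phi\circ f$ and $g_1=\phi(x)-\eta-\phi\circ f$. Both functions satisfy the hypothesis of Theorem 2. By Assumption 1, the union of their serving sets serves every state for $G_f$. Now apply Proposition 1.

**Hard systems.** Choose $e\in\mathbb R^n$ with $\phi(e)=1$, and a cube $\mathcal X_0\subset\mathcal X$ centered at the origin on which $\phi\le\eta$. For a scalar function $g$ of sufficiently small norm, the system

$$f(x,u)=-g(x,u)\,e\tag{14}$$

belongs to the class. It has $G_f\ge g$ everywhere, and $G_f=g$ over $\mathcal X_0$.

**Lower bound in (a).** Take $g\equiv\varepsilon$. By Proposition 1, every state of $\mathcal X_0$ is within $Ch$ of a sampled state. Hence $|Z|\gtrsim h^{-n}$.

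**Lower bound in (b) and (c).** Let $K=(h^2/\varepsilon)^{1/s}$, so that $1\le K\le1/h$. Take

$$g(x,u)=\varepsilon-cK^{-s}\sum_{j=1}^m\sin^2\!\big(Kx_j-\tfrac\pi2u_j\big).$$

Its $C^s$ and $H^s$ norms are $O(\varepsilon+c)$, and $\max_ug(x,u)=\varepsilon$ for every $x$.

Let $(x,u)$ be accepted, with $x\in\mathcal X_0$. Since $g(x,u)\ge0$, each $Kx_j-\frac\pi2u_j$ is within $Ch$ of $\pi\mathbb Z$. By Proposition 1, some sample $(x',u')$ is within $Ch$ of $(x,u)$. Therefore

$$|x-x'|\le Ch,\qquad\operatorname{dist}\big(Kx_j-\tfrac\pi2u'_j,\ \pi\mathbb Z\big)\le Ch\quad(j\le m).$$

Because $Kh\le1$, the states satisfying these conditions for a fixed sample have volume $O(h^nK^{-m})$. These sets must cover $\mathcal X_0$. Thus

$$|Z|\gtrsim h^{-n}K^m=\varepsilon^{-\frac n\nu-\frac ms(1-\frac2\nu)}.\qquad∎$$

### C.8 Proof of Theorem 4

**Upper bound.** In one dimension, the reproducing property gives $|\psi^{(K)}|^2\le(2K-1)!!\le2^KK!$ whenever $\|\psi\|_{\mathcal H}\le1$. If $\psi$ vanishes at $K$ points of $[-1,1]$, the interpolation remainder formula gives $|\psi|^2\le8^K/K!$ on that interval.

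Let $Z$ be the $D$-fold product of these points, and let $\sigma_1$ be the one-dimensional posterior standard deviation. The kernel matrix is a Kronecker product, so

$$1-\sigma_Z^2(z)=\prod_i\big(1-\sigma_1^2(z_i)\big).$$

Hence $\sigma_Z^2\le D\,8^K/K!$. By (3), $K=\lceil C\mathsf L\rceil$ makes $Z$ feasible.

**The hard system.** Put $\omega(z)=e^{-|z|^2/2}$. We use the identity (Steinwart et al., 2006)

$$\Big\|\omega\sum_\alpha c_\alpha z^\alpha\Big\|_{\mathcal H}^2=\sum_\alpha\alpha!\,c_\alpha^2.$$

A polynomial of degree $O(K)$ that is bounded by $K^{O(1)}$ on $\mathcal W$ has coefficients at most $C^K$. Its product with $\omega$ therefore has norm at most $K^{C_3K}$. Choose $C_3$ to cover the two polynomials used below. Let $K$ be the largest even integer with $K^{C_3K}\le\varepsilon^{-1/4}$. Then $K\asymp\mathsf L$.

Let $T_k$ denote the Chebyshev polynomials. Fix $k_0$ so large that

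$$y(x)=(T_{k_0}(x_1),\dots,T_{k_0}(x_n))$$

maps $\mathcal X_0$ onto $[-1,1]^n$. With the convention $u_0=y_1(x)$, define

$$g(x,u)=\omega(x,u)\Big(e^{D/2}\varepsilon-\sqrt\varepsilon\sum_{j=1}^m\big(u_j-T_K(u_{j-1})\big)^2\Big).$$

Then $\|g\|_{\mathcal H}\lesssim\varepsilon^{1/4}$ and $g\le e^{D/2}\varepsilon$. The control $u_j^*(y)=T_{K^j}(y_1)$ gives $g\ge\varepsilon$, so the system (14) satisfies Assumption 1. Since $|T_K'|\le K^2$ on $[-1,1]$,

$$g(x,u)\ge0\ \Longrightarrow\ |u-u^*(y(x))|\lesssim K^{2m}\varepsilon^{1/4}.\tag{15}$$

**Lower bound.** Suppose $|Z|<(K/2)^D$. Then some nonzero real polynomial $p(y,u)$, of degree less than $K/2$ in each variable, vanishes at $(y(x),u)$ for all $(x,u)\in Z$. Normalize it so that

$$p(\cos\theta_1,\dots,\cos\theta_D)=\sum_{|\alpha_i|<K/2}c_\alpha e^{\mathrm i\alpha\cdot\theta},\qquad\sum_\alpha|c_\alpha|^2=1.$$

On $[-1,1]^D$ we have $|p|\le K^{D/2}$, and Markov's inequality gives $|\nabla p|\lesssim K^{D/2+2}$.

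Restricting $p$ to $u=u^*(y)$ amounts to substituting $\theta_{n+j}=K^j\theta_1$. The frequency of $\theta_1$ becomes $\alpha_1+\sum_jK^j\alpha_{n+j}$. All these digits have absolute value less than $K/2$, so distinct $\alpha$ remain distinct frequencies. By Parseval's identity, some $x\in\mathcal X_0$ has

$$|p(y(x),u^*(y(x)))|\ge1.$$

By (15), every safe control at this state has $|p(y(x),u)|\ge1/2$ when $\varepsilon$ is small. Testing (1) with $\pm\omega\,p(y(\cdot),\cdot)$ gives $\sigma_Z(x,u)\gtrsim\varepsilon^{1/4}$ for all these controls.

But $G_f(x,u)\lesssim\varepsilon$. By (3), no control is accepted at $x$. Hence $N(\varepsilon)\ge(K/2)^D\gtrsim\mathsf L^D$. ∎

### C.9 Proof of Theorem 5

The first batch has $O(\varepsilon^{-D/s})$ points. This is $O(\varepsilon^{-n/\nu})$, because $D\le2n$ and $s\ge2\nu$.

The set constructed in Appendix C.7 serves every state for $G_f$ at level $\varepsilon/2$. It therefore does so for $\widehat G$ at level $3\varepsilon/8$. The algorithm's set $Y$ is no larger, and it serves every state for $G_f$ at level $\varepsilon/4$. Proposition 1 gives feasibility and the query count.

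By (3), every accepted control has $G_f>0$. So $\phi(x)\le0$ implies $\phi(f(x,u))<0$, which proves forward invariance.

Finally, suppose that one dataset $Z$ is feasible for every system under consideration. For $v\in\mathcal U$, use (14) with $g=\varepsilon-c|u-v|^2$. Over $\mathcal X_0$, an accepted control lies within $C\sqrt\varepsilon\le Ch$ of $v$. Proposition 1 then shows that every point of $\mathcal X_0\times\mathcal U$ is within $Ch$ of $Z$. Hence $|Z|\gtrsim h^{-D}=\varepsilon^{-(n+m)/\nu}$. ∎
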